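\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Gloc}{G_{\mathrm{Local}}}
\newcommand{\Gglo}{G_{\mathrm{Global}}}

\begin{document}

\title{A Counting Proof of the Nonlinear Retrieval Bound\\ for Block-Structured DNA-Based Data Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Two complementary files $F_1,F_2$ of sizes $s_1,s_2$ are encoded by an $[n,k]$ linear code, whose symbols are sampled uniformly with replacement. Bar-Lev proved that the expected retrieval times satisfy $s_1/E_1+s_2/E_2\le 2-(N(F_1)+N(F_2))/n$, where $N(F_i)$ counts the generator columns supported on $F_i$. We prove this theorem in full by one dimension count and one application of Wald's identity, itself proved in one line. The projected retrieval process and the phase-by-phase conditioning of the original proof are not needed. The same identity shows that a file-dedicated MDS code retrieves a file at least as fast, in expectation, as a systematic $[n,k]$ MDS code, provided that the file receives at least its proportional share of the $n$ columns. Here a termwise comparison of two sums replaces the earlier convex-ordering argument, and the assumption $k\mid n$ is not used.
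\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{D}{NA}-based storage keeps data in an unordered pool of short molecules~\cite{church,organick}. A sequencer returns random molecules from this pool, so the cost of reading is measured by the number of samples taken before the requested data can be decoded. Coding affects this number, and when several files share a pool, a code that favors one of them may delay the others.

Bar-Lev, Sabary, Gabrys, and Yaakobi~\cite{cover} formulated this question as the coverage depth problem, both for the whole database and for a single information symbol. Gruica et al.~\cite{combinatorial} expressed the expected number of samples through counts of recovery sets. For requests of intermediate size, Abraham et al.~\cite{abraham} compared local and global maximum distance separable (MDS) codes on files of equal size, and Gruica, Petrillo, and Zullo~\cite{generalized} studied the worst and the average request of a given cardinality.

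The trade-off between two fixed files of arbitrary sizes was introduced by Bar-Lev~\cite{source}. The main theorem of that paper~\cite[Theorem~15]{source} bounds $s_1/E_1+s_2/E_2$ for every linear code, and gives the hyperbolic constraint $s_1/E_1+s_2/E_2\le1$ when no encoded symbol involves both files. Its proof projects the samples onto each file and follows the projected span as it grows, one dimension at a time. The same paper shows, using the convex order of hypergeometric distributions, that the proportional local MDS code is at least as good as the systematic global MDS code when $k\mid n$~\cite[Proposition~29]{source}. The trade-off is studied further by Vlachos and Bar-Lev~\cite{vlachos}. The text of that preprint was not available to us, so our comparisons are with~\cite{source}, and we claim no priority over~\cite{vlachos}.

In this paper we count the samples of a fixed kind that have been seen when retrieval stops. Wald's identity~\cite{wald} converts such a count into an expected retrieval time. This gives the following.

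\begin{enumerate}[label=(\roman*)]
\item We prove the main theorem of~\cite{source} for all fields, lengths, file sizes, and full-rank generator matrices (Theorem~\ref{thm:main}). The entire argument is in Section~\ref{ssec:main}.

\item We read off from this proof the cases of equality (Corollary~\ref{cor:equality}) and a version for injective, possibly nonlinear encoders, several files, and nonuniform independent sampling (Proposition~\ref{prop:general}). An example with $(s_1,s_2)=(2,1)$ shows that the bound cannot in general be replaced by~$1$.

\item We give an elementary proof that local MDS coding is at least as good as systematic global MDS coding for each file whose block length is at least $ns_i/k$ (Proposition~\ref{prop:local}).
\end{enumerate}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:bound} treats the nonlinear bound, and Section~\ref{sec:mds} compares the two MDS constructions. Section~\ref{sec:conclusion} closes with two questions.

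\section{Definitions and Preliminaries}\label{sec:prelim}

We use the model of~\cite{source} and write $[n]\coloneqq\{1,\ldots,n\}$. Let $G\in\F_q^{k\times n}$ have rank $k$ and columns $g_1,\ldots,g_n$. For positive integers $s_1,s_2$ with $s_1+s_2=k$, the two files are identified with the coordinate subspaces
\[
  F_1\coloneqq\langle e_1,\ldots,e_{s_1}\rangle,
  \qquad
  F_2\coloneqq\langle e_{s_1+1},\ldots,e_k\rangle .
\]
The \emph{draws} $\xi_1,\xi_2,\ldots$ are independent and uniform on $[n]$.

\begin{definition}[Retrieval Time~\cite{source}]
For $i\in\{1,2\}$, let
\[
  \tau_i\coloneqq\min\{t: F_i\subseteq\langle g_{\xi_1},\ldots,g_{\xi_t}\rangle\},
  \qquad E_i(G)\coloneqq\E[\tau_i].
\]
\end{definition}

\begin{definition}[Column Count~\cite{source}]
For a subspace $W\subseteq\F_q^k$, let $N(W)\coloneqq|\{j\in[n]:g_j\in W\}|$. A column outside $F_1\cup F_2$ is called \emph{mixed}.
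\end{definition}

A \emph{stopping time} is a nonnegative integer-valued random variable $T$ such that, for each $t\ge1$, the event $\{T\ge t\}$ is determined by $\xi_1,\ldots,\xi_{t-1}$. Each $\tau_i$ is a stopping time. Its mean is finite, since both files are recovered once every index has been drawn.

\section{The Nonlinear Bound via Counting Draws}\label{sec:bound}

\subsection{Wald's identity and the main theorem}\label{ssec:main}

We need the following case of Wald's identity~\cite{wald}, and include its standard proof.

\begin{lemma}\label{lem:wald}
For every stopping time $T$ and every $A\subseteq[n]$, the expected number of times $t\le T$ with $\xi_t\in A$ equals $\Pr[\xi_1\in A]\cdot\E[T]$.
\end{lemma}

\begin{IEEEproof}
Since $\xi_t$ is independent of the event $\{T\ge t\}$, this expected number is
\[
  \sum_{t\ge1}\Pr[T\ge t,\ \xi_t\in A]
  \;=\;\Pr[\xi_1\in A]\sum_{t\ge1}\Pr[T\ge t]
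  \;=\;\Pr[\xi_1\in A]\cdot\E[T].
\]
\end{IEEEproof}

\begin{theorem}[{\cite[Theorem~15]{source}}]\label{thm:main}
Every rank-$k$ matrix $G\in\F_q^{k\times n}$ and every partition $s_1+s_2=k$ satisfy
\begin{equation}\label{eq:main}
  \frac{s_1}{E_1(G)}+\frac{s_2}{E_2(G)}\;\le\;2-\frac{N(F_1)+N(F_2)}{n}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
The columns drawn by time $\tau_1$ span a space containing $F_1$, so they span the $s_1$-dimensional quotient $\F_q^k/F_2$. Hence at least $s_1$ of them lie outside $F_2$, and Lemma~\ref{lem:wald} with $A=\{j:g_j\notin F_2\}$ gives
\begin{equation}\label{eq:onefile}
  s_1\;\le\;\Bigl(1-\frac{N(F_2)}{n}\Bigr)E_1(G).
\end{equation}
Divide by $E_1(G)$ and add the same inequality with the files exchanged.
\end{IEEEproof}

If $G$ has no mixed columns, then $N(F_1)+N(F_2)\ge n$, and~\eqref{eq:main} gives the hyperbolic constraint $s_1/E_1+s_2/E_2\le1$.

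\begin{remark}
The idea of working modulo the other file, and inequality~\eqref{eq:onefile} itself, are due to~\cite{source}. The difference lies in how one passes from the first to the second. In~\cite[Lemmas~13 and~14]{source}, an auxiliary stopping time is defined for the projected columns and compared with $\tau_i$. It is split into $s_i$ phases along a random chain of subspaces. Each phase is shown to be geometric conditionally on the current subspace, its mean is bounded, and the conditioning is removed. The proof above has none of these steps. It inspects the span only at the time of recovery, counts draws from a set that is fixed in advance, and computes no waiting time.
\end{remark}

\subsection{Consequences and limitations}

The only loss in the proof occurs when more than $s_i$ draws fall outside $F_{3-i}$ by time $\tau_i$. This identifies the cases of equality.

\begin{corollary}\label{cor:equality}
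Equality holds in~\eqref{eq:main} if and only if $s_1=s_2=1$ and $G$ has no mixed columns.
\end{corollary}

\begin{IEEEproof}
Equality means that, for both $i$, almost surely exactly $s_i$ of the first $\tau_i$ drawn columns lie outside $F_{3-i}$. Suppose that some column $g\notin F_{3-i}$ does not recover $F_i$ by itself. With positive probability the first two draws both give $g$. Recovery needs $s_i$ distinct columns outside $F_{3-i}$, so the count is then at least $s_i+1$. Thus equality forces every column outside $F_{3-i}$ to span $F_i$, for both $i$. Such columns exist because $G$ has rank $k$, so $s_1=s_2=1$ and no column is mixed. Conversely, under these conditions $F_i$ is recovered at the first draw outside $F_{3-i}$.
\end{IEEEproof}

Since the proof does not follow a growing span, it also applies without linearity. Let $\Sigma$ be a finite alphabet with $|\Sigma|\ge2$, let $C\colon\Sigma^k\to\Sigma^n$ be injective, and partition the $k$ message positions into files of positive sizes $s_1,\ldots,s_f$. A set $S\subseteq[n]$ \emph{recovers} file $i$ if any two messages whose codewords agree on $S$ agree on file $i$. Coordinate $j$ \emph{depends} on file $i$ if it takes different values on some two messages that agree outside file $i$. Let $w_j$ be the number of files on which coordinate $j$ depends.

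\begin{proposition}\label{prop:general}
Suppose that the draws are independent, with $\Pr[\xi_t=j]=\mu_j>0$ for all $t\ge1$ and $j\in[n]$. Let $E_i$ be the expected time until the set of drawn indices recovers file $i$ under $C$. Then
\[
  \sum_{i=1}^{f}\frac{s_i}{E_i}\;\le\;\sum_{j=1}^{n}\mu_jw_j .
\]
\end{proposition}

\begin{IEEEproof}
Let $A_i$ be the set of coordinates that depend on file $i$, and let $S$ recover file $i$. Fix the message outside file $i$. The resulting $|\Sigma|^{s_i}$ codewords are pairwise different on $S$ and identical outside $A_i$, so $|S\cap A_i|\ge s_i$. The proof of Lemma~\ref{lem:wald} does not use uniformity, and hence $s_i\le E_i\sum_{j\in A_i}\mu_j$. Divide by $E_i$ and sum over $i$.
\end{IEEEproof}

We now return to linear codes, two files, and uniform sampling. In~\cite[Conjecture~1]{source} it was proposed that the right-hand side of~\eqref{eq:main} can be replaced by $1$ whenever $\max\{s_1,s_2\}\ge2$. In that generality, some allowance for mixed columns is necessary.

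\begin{example}\label{ex:mixed}
Let $q=127$, $(s_1,s_2)=(2,1)$, and $n=100$. Take the $80$ columns $(1,-a,0)^{\top}$, $a\in[80]$, any two of which span $F_1$, and the $20$ mixed columns $(x,x^2,1)^{\top}$, $x\in[20]$.

Any three distinct columns that include a mixed one span $\F_q^3$. For one mixed column this is immediate, and for three it is the Vandermonde determinant. For two, their difference is a nonzero multiple of $(1,x+y,0)^{\top}$, which is independent of $(1,-a,0)^{\top}$ because $0<x+y+a<127$.

Thus $F_1$ is recovered at the second distinct column if the first two lie in $F_1$, and otherwise by the third. The file $F_2$ is recovered by the third distinct column unless the first three lie in $F_1$, in which case the next mixed column suffices. Therefore
\begin{align*}
  E_1&\le1+\frac{100}{99}+\Bigl(1-\frac{80\cdot79}{100\cdot99}\Bigr)\frac{100}{98}<2.4,\\
  E_2&\le1+\frac{100}{99}+\frac{100}{98}+\frac{80\cdot79\cdot78}{100\cdot99\cdot98}\cdot\frac{100}{20}<5.6,
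\end{align*}
and $2/E_1+1/E_2>85/84>1$.
\end{example}

\section{Local and Global MDS Codes}\label{sec:mds}

We next apply Lemma~\ref{lem:wald} to two constructions, over any field for which they exist. The \emph{global} matrix $\Gglo=[I_k\mid P]$ has $n$ columns, any $k$ of which are independent. The \emph{local}, or file-dedicated, matrix $\Gloc$ has two blocks of lengths $n_1+n_2=n$. Block $i$ consists of $n_i\ge s_i$ columns in $F_i$, any $s_i$ of which are independent.

The expected retrieval times of these codes are known; see~\cite[Propositions~20 and~24]{source} and, for the global code, also~\cite{generalized}. We derive them in a common form that can be compared term by term.

\subsection{One formula for both codes}

\begin{lemma}\label{lem:formula}
Let $B\subseteq[n]$ have size $b$, let $1\le s\le d\le b$, and let $c_1,\ldots,c_s\in B$ be distinct. For $0\le j\le s$, let $T_j$ be the first time at which either all of $c_1,\ldots,c_j$, or some $d$ distinct elements of $B$, have been drawn. Then
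\[
  \E[T_s]\;=\;\sum_{j=1}^{s}\frac{n}{j}\prod_{\ell=0}^{j-1}\frac{d-\ell}{b-\ell}.
\]
\end{lemma}

\begin{IEEEproof}
The variables $0=T_0\le T_1\le\cdots\le T_s$ are stopping times with finite means. By Lemma~\ref{lem:wald} with $A=\{c_j\}$, the expected number of draws of $c_j$ in the interval $(T_{j-1},T_j]$ is $\E[T_j-T_{j-1}]/n$. There is at most one such draw, since it ends the interval. There is one exactly when $c_1,\ldots,c_j$ are all among the first $d$ distinct elements of $B$ to appear, and $c_j$ is the last of these $j$ to appear. The elements of $B$ first appear in uniformly random order, so
\[
  \frac{\E[T_j-T_{j-1}]}{n}\;=\;\frac1j\prod_{\ell=0}^{j-1}\frac{d-\ell}{b-\ell}.
\]
Summing over $j$ proves the lemma.
\end{IEEEproof}

\subsection{Termwise comparison}

\begin{proposition}\label{prop:local}
Let $i\in\{1,2\}$ and suppose that $n_i\ge ns_i/k$. Then
\[
  E_i(\Gloc)\;\le\;E_i(\Gglo),
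\]
and the inequality is strict if $n>k$ and $s_i\ge2$.
\end{proposition}

\begin{IEEEproof}
Under $\Gglo$, the file $F_i$ is recovered exactly when all of its $s_i$ systematic indices, or some $k$ distinct indices, have been drawn. Indeed, either condition suffices, and the span of fewer than $k$ columns contains no further column. Under $\Gloc$, it is recovered exactly when $s_i$ distinct indices of block $i$ have been drawn. Apply Lemma~\ref{lem:formula} with $s=s_i$, first to $B=[n]$, $d=k$, and the systematic indices of $F_i$, and then to block $i$, $d=s_i$, and any $s_i$ indices of that block. We obtain
\begin{equation}\label{eq:two}
  E_i(\Gglo)=\sum_{j=1}^{s_i}\frac nj\prod_{\ell=0}^{j-1}\frac{k-\ell}{n-\ell},
  \qquad
  E_i(\Gloc)=\sum_{j=1}^{s_i}\frac nj\prod_{\ell=0}^{j-1}\frac{s_i-\ell}{n_i-\ell}.
\end{equation}
For $0\le\ell<s_i$, the hypothesis on $n_i$ and the inequality $s_i<k$ give
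\[
  \frac{n_i-s_i}{s_i-\ell}\;\ge\;\frac{n-k}{k-\ell k/s_i}\;\ge\;\frac{n-k}{k-\ell}.
\]
Adding $1$ and taking reciprocals shows that each local factor in~\eqref{eq:two} is at most the corresponding global factor. If $n>k$ and $s_i\ge2$, this comparison is strict for $\ell=1$.
\end{IEEEproof}

\begin{remark}
When $k\mid ns_1$, the allocation $n_i=ns_i/k$ satisfies the hypothesis for both files. This includes the case $k\mid n$ of~\cite[Proposition~29]{source}, and the comparison of~\cite{abraham} for two equal files. The proof in~\cite{source} starts from the subset-counting formula, converts both expectations to hypergeometric means, analyzes the sign changes of the difference of two mass functions, and then invokes a convex-order criterion from~\cite{shaked}. Formula~\eqref{eq:two} makes these steps unnecessary.

For general $n$, Proposition~\ref{prop:local} applies to the file whose share is rounded up. Its conclusion can fail for the other file: if $s_1=1$, $k\nmid n$, and $n_1=\lfloor n/k\rfloor$, then~\eqref{eq:two} gives $E_1(\Gloc)=n/n_1>k=E_1(\Gglo)$.
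\end{remark}

\section{Conclusion}\label{sec:conclusion}

The nonlinear bound of~\cite{source} follows from counting, at the moment a file is recovered, the draws that lie outside the other file. Counting the draws of a single column gives the comparison between local and global MDS codes. We leave two questions aside.

\smallskip
\noindent\textbf{The price of mixed columns.} If $G$ has $m_{\mathrm{mix}}$ mixed columns, Theorem~\ref{thm:main} gives $s_1/E_1+s_2/E_2\le1+m_{\mathrm{mix}}/n$. By Example~\ref{ex:mixed}, the last term cannot be deleted for $(s_1,s_2)=(2,1)$. We have not determined its best coefficient for given file sizes.

\smallskip
\noindent\textbf{Several files.} Proposition~\ref{prop:general} credits a coordinate in full to every file on which it depends. It would be useful to have an equally short argument that shares this credit among the files.

\end{document}
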